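# Near-shortest descriptions of multi-label conformal prediction sets for convex label interactions of bounded VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Label Powerset conformal prediction set may contain exponentially many label sets. We compute it exactly, without listing it, as a union of *boxes*, each of which declares every label present, absent or optional. The non-conformity score may contain any sum of convex non-decreasing functions of non-negative linear forms, provided that the level sets of their coefficient vectors have bounded VC-dimension. This covers pairwise penalties and many interactions of unbounded order. If $\tau$ boxes suffice and the classifier predicts $l_0$ labels, we return at most $(1+l_0)\tau$ boxes in time polynomial in the input size, $\tau$ and $2^{l_0}$. The main step is to list the maximal solutions of any such convex inequality in incremental polynomial time. Under the Exponential Time Hypothesis, bounded VC-dimension is also necessary in every class of coefficient matrices closed under submatrices and thresholding. Unless P = NP, neither convexity nor the superpolynomial dependence on $l_0$ can be dropped.

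**Keywords:** Multi-label Classification · Inductive Conformal Prediction · Label Powerset · Enumeration Complexity · VC-dimension

## 1 Introduction

A multi-label classifier assigns to each input a subset of $c$ labels. Conformal prediction [19] replaces this single answer by a family of label sets that contains the true one with a prescribed probability. In the Label Powerset approach, the family consists of all label sets whose non-conformity score is below a calibrated threshold. Papadopoulos [16] made it smaller by penalizing pairs of labels that were never observed together.

Testing all $2^c$ label sets is out of reach for large $c$. Maltoudoglou et al. [11] avoid this for scores without interactions. Najjar, Berthou and Vorobieva [15] treat arbitrary non-negative pairwise penalties. When the predicted labels carry no penalty, their algorithm generates only $O(c)$ vectors per element of the prediction set. The remaining obstacle is the list itself. It can be exponentially long and, as they point out, it is difficult to interpret.

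A prediction set can have a short description even when it is very large. One sentence of the form "these labels are present, those are optional, all others are absent" may account for exponentially many label sets. We call the corresponding family a box, and ask: *for which label interactions can the exact prediction set be computed in time polynomial in the number of boxes that it needs?*

When no label is predicted, this amounts to listing the maximal solutions of a monotone inequality. Polynomial algorithms are classical for a knapsack constraint [10], for forbidden pairs [18] and for forbidden sets of bounded size [6]. Mary [12] extended the last two results to any family of forbidden sets of bounded VC-dimension. With arbitrary forbidden sets the problem is hypergraph dualization. It can be solved in quasi-polynomial time [8], but not in output-polynomial time under the Exponential Time Hypothesis (ETH) [9].

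A conformal score does not forbid combinations of labels. It charges for them, and all charges draw on one budget. For penalties that are polynomials with non-negative coefficients, the best published general bound that we know is quasi-polynomial. It is due to Boros, Gurvich, Khachiyan and Makino [2]; see [7] for extensions. Their reduction to dualization cannot simply be combined with [12]. It dualizes families of solutions, which have unbounded VC-dimension even for one cardinality constraint.

We prove a polynomial bound for all convex penalties of bounded VC-dimension, together with a converse under ETH. Section 2 states the results. Section 3 develops a descent principle and applies it to pairwise penalties. Section 4 gives the general algorithm, and Section 5 the lower bounds.

## 2 Problem Statement

### 2.1 Preliminaries

We identify $y\in\{0,1\}^c$ with a subset of $[c]=\{1,\dots,c\}$, and write $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$. A pre-trained model maps each input to a vector $\hat y\in[0,1]^c$.

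Inductive conformal prediction evaluates a score $s(\hat y,y)$ on $n_{cal}$ calibration examples. It takes for $q$ the $\lceil(1-\alpha)(n_{cal}+1)\rceil$-th smallest value. Under exchangeability, the set

$$C=\{y\subseteq[c]\mid s(\hat y,y)\le q\}$$

contains the true label set with probability at least $1-\alpha$ [19]. We compute $C$ exactly, so this guarantee is unaffected. From now on $\hat y$ and a finite $q$ are given, and we write $s(y)$ for $s(\hat y,y)$.

The score studied in [15] is

$$s(y)=\sum_{i=1}^c\varphi(|\hat y_i-y_i|)+\sum_{i\le j}\mu_{ij}y_iy_j,\tag{1}$$

where $\varphi$ is non-decreasing and $\mu_{ij}\ge0$.

A family $\mathcal H$ of sets *shatters* a set $K$ if every subset of $K$ equals $E\cap K$ for some $E\in\mathcal H$. Its *VC-dimension* is the largest size of a shattered set, or $0$ if there is none.

A listing algorithm runs in *incremental polynomial time* if, after $t$ outputs, it produces a new output or stops within time polynomial in $t$ and the input size. It has *polynomial delay* if this bound does not depend on $t$.

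### 2.2 Main contribution and general setting

Let $A=(a_{ju})$ be a non-negative matrix with $m$ rows and one column per label, and put $a_j(y)=\sum_{u\in y}a_{ju}$. We consider the scores

$$s(y)=\sum_{i=1}^c\varphi(|\hat y_i-y_i|)+\sum_{j=1}^m\psi_j\big(a_j(y)\big),\tag{2}$$

where $\varphi$ is non-decreasing and each $\psi_j:\mathbb R^+\to\mathbb R^+$ is convex and non-decreasing, with $\psi_j(0)=0$. All data are rational. The functions can be evaluated exactly in polynomial time, as is the case for piecewise linear ones.

**Definition 1.** *A level set of $A$ is a set $\{u\mid a_{ju}\ge\theta\}$, where $\theta$ is a positive entry of row $j$. The dimension $\dim A$ is the VC-dimension of the family of all level sets.*

*Remark 1.* A penalty $\mu\prod_{u\in e}y_u$ equals $\mu\,(|y\cap e|-|e|+1)^+$. Hence (2) includes every polynomial penalty with non-negative coefficients, and (1) has dimension at most $2$. The following cases have bounded dimension, whatever the number of rows.

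- Interactions of order at most $r$ have dimension at most $r$.
- Convex penalties on the number of labels chosen under each node of a taxonomy tree have dimension at most $2$.
- Matrices of rank at most $r$ have dimension at most $r+1$, because their level sets are cut out by halfspaces.
- Suppose that the labels are points of $\mathbb R^r$ and each row decreases with the distance to some centre. Then the level sets are cut out by balls, and the dimension is at most $r+1$.

**Definition 2.** *A box is a family $[y^-,y^+]=\{y\mid y^-\subseteq y\subseteq y^+\}$, where $y^-\subseteq y^+\subseteq[c]$. We denote by $\tau$ the least number of boxes whose union is $C$.*

Always $\tau\le|C|$, and the gap can be exponential. Split the labels into two halves and give penalty $1$ to each pair that meets both. With $\hat y\equiv\frac12$ and $q=s(\emptyset)$, we get $\tau=2$ and $|C|=2^{c/2+1}-1$.

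Let $P=\{i\mid\hat y_i>\frac12\}$ be the set of *predicted* labels, let $l_0=|P|$, and let $V=[c]\setminus P$. Adapting the vocabulary of [15], we call a subset of $P$ a *prefix* and a subset of $V$ a *completion*. A prefix $p$ is *admissible* if $s(p)\le q$. The number $N$ of admissible prefixes is at most $\min(2^{l_0},|C|)$.

We call $P$ *unpenalized* if $\psi_j(a_j(P))=0$ for all $j$. For the score (1), this is the condition under which the complexity bound of [15] holds.

**Theorem 1.** *Fix $D$. Given a score (2) with $\dim A\le D$, one can compute at most $(1+l_0)\tau$ boxes whose union is $C$, in time polynomial in the input size, $\tau$ and $2^{l_0}$. If $P$ is unpenalized, then $2^{l_0}$ can be replaced by $N$.*

The core of the proof concerns completions. A *cost function* on a set $V$ of $n$ elements is a function

$$w(X)=\sum_j\psi_j\big(a_j(X)\big),\qquad X\subseteq V,\tag{3}$$

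with a matrix and functions $\psi_j$ as above. Its dimension is that of the matrix. It is *pairwise* if it is given as a polynomial of degree at most two with non-negative coefficients. For a budget $b\ge0$, a set $X$ is *feasible* if $w(X)\le b$.

**Theorem 2.** *Fix $D$. For cost functions of dimension at most $D$:*

1. *The maximal feasible sets can be listed in incremental polynomial time.*
2. *The minimal infeasible sets can be computed in time polynomial in the input size and the number of maximal feasible sets.*

*For pairwise cost functions, the maximal feasible sets can be listed with a delay of $O(n^8)$ arithmetic operations.*

The case of monomials and $b=0$ is Mary's theorem [12]. For monomials and arbitrary $b$, the complements of the maximal feasible sets are the weighted transversals of [2], with scalar weights.

Call a class of non-negative matrices *closed* if it is stable under deleting or permuting rows and columns, and under replacing a row by the indicator vector of one of its level sets. For $0/1$ matrices the last condition is automatic.

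**Theorem 3.** *Assume ETH, and consider a closed class of matrices of unbounded dimension. No algorithm computes $C$ as a union of boxes, for all scores (2) with $A$ in the class, in time polynomial in the input size and $\tau$. This holds even for $l_0=0$.*

Under ETH, a closed class therefore admits the running time of Theorem 1 if and only if its dimension is bounded.

### 2.3 Reduction to completions

**Proposition 1.** *For each prefix $p$, the function $w_p(X)=s(p\cup X)-s(p)$ is a cost function on $V$ of dimension at most $\dim A+2$. It is pairwise if $s$ has the form (1).*

*Proof.* For $u\in V$, put $\gamma_u=\varphi(1-\hat y_u)-\varphi(\hat y_u)\ge0$. Then

$$w_p(X)=\sum_{u\in X}\gamma_u+\sum_j\Big(\psi_j\big(a_j(p)+a_j(X)\big)-\psi_j\big(a_j(p)\big)\Big).$$

This has the form (3), where $A$ is restricted to $V$ and receives one unit row per label. The only new level sets are singletons.

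Suppose that a set $K$ with $|K|\ge2$ is shattered, and fix two of its elements. The level sets containing both come from $A$, and they shatter the rest of $K$. Hence $|K|\le\dim A+2$. The last assertion follows by substituting $p$ in (1). □

For admissible $p$, let $\mathcal M_p$ be the family of maximal feasible sets for $w_p$ with budget $q-s(p)$. Since $w_p$ is non-negative and non-decreasing,

$$C=\bigcup_{p\text{ admissible}}\ \bigcup_{F\in\mathcal M_p}[p,\,p\cup F].\tag{4}$$

**Proposition 2.** *If $F\in\mathcal M_p$ and $p\cup F\in[y^-,y^+]\subseteq C$, then $y^+\cap V=F$. In particular, $|\mathcal M_p|\le\tau$.*

*Proof.* The box contains $p\cup(y^+\cap V)$. So $y^+\cap V$ is a feasible completion containing $F$, and equals $F$ by maximality. Distinct members of $\mathcal M_p$ therefore require distinct boxes. □

## 3 Head Search (HS): A descent principle and a first algorithm

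### 3.1 Definitions

Fix a cost function $w$, a budget $b$, and a possibly incomplete list $\mathcal L$ of maximal feasible sets. For feasible $X$, let $\mathrm{Ext}(X)$ be a maximal feasible superset, obtained by adding elements greedily.

**Definition 3.** *A set is missed if it is feasible and is contained in no member of $\mathcal L$.*

The list is complete exactly when no set is missed. If $T$ is missed, then $\mathrm{Ext}(T)$ is a new maximal feasible set. We thus look for a small family of candidates that contains a missed set whenever one exists.

For $u\in X$, let $d_X(u)=w(X)-w(X-u)$ be the marginal cost of $u$. Convexity and monotonicity of the $\psi_j$ give

$$0\le d_X(u)\le d_Z(u)\qquad\text{for }u\in X\subseteq Z.\tag{5}$$

**Definition 4.** *Sort the elements of $Z$ by non-increasing $d_Z$, breaking ties by index. A head of $Z$ is an initial segment of this order, possibly $\emptyset$ or $Z$. For $T\subseteq Z$, the error of $Z$ on $T$ is*

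$$\rho(Z,T)=\max_{u\in Z\setminus T}d_Z(u),\qquad\text{with }\rho(T,T)=0.$$

The error records the most expensive superfluous element of $Z$, regardless of how many there are. We will show that a missed set can be enclosed with smaller and smaller error until a missed candidate appears.

**Definition 5.** *A triple $(T,H,\rho)$, with $H\subseteq T\subseteq V$ and $\rho>0$, is supported if for every $v\in T\setminus H$ we have $d_T(v)\le\rho$ and there is $F_v\in\mathcal L$ such that*

$$T-v\subseteq F_v\qquad\text{and}\qquad w(F_v)-w(T-v)<2\rho.\tag{6}$$

### 3.2 The descent principle

**Proposition 3.** *Suppose that $Z$ is infeasible and contains a missed set. Let $\rho$ be the least error of $Z$ on a missed subset. Then there are a missed set $T\subseteq Z$ and a head $H$ of $Z$ such that $(T,H,\rho)$ is supported.*

*Proof.* Let $H$ be the longest head that is contained in a missed subset of $Z$. Since $Z$ is infeasible, $H\ne Z$. Let $z$ be the next element in the order, and let $T$ be inclusion-minimal among the missed sets with $H\subseteq T\subseteq Z$.

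Every missed subset of $Z$ omits an element of $H+z$. Hence $z\notin T$ and $\rho=d_Z(z)=\rho(Z,T)$.

The set $T+z$ lies in no member of $\mathcal L$, and is not missed, by the choice of $H$. It is therefore infeasible, and (5) gives

$$0\le b-w(T)<d_{T+z}(z)\le\rho.$$

In particular $\rho>0$.

Let $v\in T\setminus H$. Then $d_T(v)\le d_Z(v)\le\rho$. By minimality of $T$, the feasible set $T-v$ lies in some $F_v\in\mathcal L$. Finally,

$$w(F_v)-w(T-v)\le b-w(T)+d_T(v)<2\rho.\qquad\square$$

**Proposition 4 (descent principle).** *Let $\mathcal Z$ and $\mathcal K$ be families of subsets of $V$, such that $V\in\mathcal Z$ and $\mathcal K$ contains all heads of members of $\mathcal Z$. Assume the following.*

$(\ast)$ *For every supported triple $(T,H,\rho)$ in which $H$ is a head of a member of $\mathcal Z$, either $T\in\mathcal K$, or some $Z'\in\mathcal Z$ satisfies $T\subseteq Z'$ and $\rho(Z',T)<\rho$.*

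*Then:*

1. *If some set is missed, some member of $\mathcal K$ is missed.*
2. *If no set is missed, $\mathcal K$ contains every minimal infeasible set.*

*Proof.* (1) Among the pairs formed by $Z\in\mathcal Z$ and a missed subset of $Z$, choose one with the least error $\rho$. Such pairs exist because $V\in\mathcal Z$.

If $Z$ is feasible, then it is missed, and it belongs to $\mathcal K$ as its own head. Otherwise, Proposition 3 provides a supported triple $(T,H,\rho)$ with $T$ missed. The second alternative in $(\ast)$ contradicts the choice of $\rho$, so $T\in\mathcal K$.

(2) Let $T$ be minimal infeasible. Choose $Z\in\mathcal Z$ containing $T$ with the least error $\rho=\rho(Z,T)$. The head $H=\{u\in Z\mid d_Z(u)>\rho\}$ is contained in $T$. If $H=T$, we are done.

Otherwise, every $v\in T\setminus H$ satisfies $0<d_T(v)\le\rho$. The feasible set $T-v$ lies in some $F_v\in\mathcal L$. Since $w(F_v)\le b<w(T)$, we have $w(F_v)-w(T-v)<d_T(v)\le\rho$. So $(T,H,\rho)$ is supported, and $(\ast)$ again gives $T\in\mathcal K$. □

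To verify $(\ast)$, we will convert a bound on total cost into a bound on the error.

**Proposition 5.** *Let $T\subseteq Y$ and $w(Y)-w(T)<k\theta$, where $\theta>0$ and $k$ is a positive integer. By deleting fewer than $k$ elements of $Y\setminus T$, one obtains a set $Z$ with $\rho(Z,T)<\theta$.*

*Proof.* As long as an element outside $T$ has marginal cost at least $\theta$ in the current set, delete it. Each deletion lowers the cost by at least $\theta$, and the cost never falls below $w(T)$. □

### 3.3 Polynomial delay for pairwise interactions

Let $w$ be pairwise, and let $\mu_{uv}$ be the coefficient of the pair $\{u,v\}$.

**Definition 6.** *For $F\subseteq V$, the family $\mathcal Z(F)$ consists of the sets obtained as follows.*

1. *Choose $v\in V$, and sort $F-v$ by non-increasing $\mu_{uv}$, breaking ties by index.*
2. *Delete an initial segment, possibly empty, sparing at most one of its elements.*
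3. *Delete at most three further elements, and add $v$.*

This family has $O(n^6)$ members. Let $h(Z)$ denote the longest feasible head of $Z$. Like the algorithms of [5], Algorithm 1 explores a graph whose nodes are solutions. The descent principle shows that it reaches all of them.

**Algorithm 1** Head Search (HS)

**Input:** a pairwise cost function $w$, a budget $b$
**Output:** the maximal feasible sets

```
1: L ← {Ext(h(V))},  E ← L                 ▷ E: sets to explore
2: while E ≠ ∅ do
3:     Remove a set F from E and output it
4:     for Z ∈ 𝒵(F) do
5:         F' ← Ext(h(Z))
6:         if F' ∉ L then add F' to L and to E
```

**Proposition 6.** *HS outputs every maximal feasible set once, with a delay of $O(n^8)$ arithmetic operations.*

*Proof.* Lines 5 and 6 cost $O(n^2)$ operations if $\mathcal L$ is stored in a trie. This gives the delay.

Let $\mathcal L$ be the final list. Put $\mathcal Z=\{V\}\cup\bigcup_{F\in\mathcal L}\mathcal Z(F)$, and let $\mathcal K$ be the family of heads of members of $\mathcal Z$. Every feasible head of $Z\in\mathcal Z$ lies in $\mathrm{Ext}(h(Z))\in\mathcal L$, so no member of $\mathcal K$ is missed. By Proposition 4, it remains to verify $(\ast)$.

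Let $(T,H,\rho)$ be as in $(\ast)$. If $T=H$, then $T\in\mathcal K$. Otherwise choose $v\in T\setminus H$. Apply Proposition 5 to $T-v\subseteq F_v-v$, with $k=4$ and $\theta=\rho/2$. After at most three deletions, we obtain $G\supseteq T-v$ such that $d_G(u)<\rho/2$ for all $u\in G\setminus T$.

The set $Q=\{u\in F_v-v\mid\mu_{uv}>\rho/2\}$ is an initial segment in the sense of Definition 6. It contains at most one element of $T$, because $d_T(v)\le\rho$. Hence

$$Z'=\big(G\setminus(Q\setminus T)\big)+v$$

belongs to $\mathcal Z(F_v)$ and contains $T$. Every $u\in Z'\setminus T$ satisfies $d_{Z'}(u)\le d_G(u)+\mu_{uv}<\rho$. □

## 4 Level-Set Head Search (LHS): An algorithm for interactions of any order

In the pairwise case, the effect of adding $v$ to $F_v$ is visible in the coefficients $\mu_{uv}$. For general interactions we intersect several sets $F_v+v$ instead. Either a few deletions compensate for the added element in every row, or a few level sets separate part of $T$ from the superfluous elements. The first case lowers the error. If it never occurs, the second case determines $T$.

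### 4.1 A covering property

We use three standard facts [13, Ch. 10] about a family $\mathcal H$ of subsets of a finite set, of VC-dimension at most $D$.

- **Traces.** On any $t$ points, $\mathcal H$ cuts out at most $(t+1)^D$ subsets.
- **Nets.** There is an integer $\nu(D)\ge1$, depending only on $D$, such that for every probability measure some set of at most $\nu(D)$ points meets all members of measure at least $\frac12$.
- **Duality.** The sets $\{E\in\mathcal H\mid u\in E\}$, one for each point $u$, form a family of VC-dimension less than $2^{D+1}$.

The next proposition is a known form of the $(p,q)$-theorem for bounded VC-dimension [14]. We include its short proof, which follows the method of Alon and Kleitman [1].

**Proposition 7.** *Let $\mathcal H$ have VC-dimension at most $D$, and put $k(D)=\nu(2^{D+1})$. Let $R$ be a non-empty set of points. Suppose that every non-empty subset of $R$ with at most $k(D)$ elements lies in a member of $\mathcal H$. Then $R$ lies in the union of at most $k(D)$ members.*

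*Proof.* Let $\lambda$ be a probability measure on $R$. The sets $R\setminus E$, for $E\in\mathcal H$, form a family of VC-dimension at most $D$. Take a non-empty net $S\subseteq R$ for this family with $|S|\le k(D)$, and take $E\in\mathcal H$ containing $S$. Since $R\setminus E$ avoids $S$, we have $\lambda(E\cap R)>\frac12$.

As $\lambda$ was arbitrary, the minimax theorem gives a probability measure on $\mathcal H$ under which every $u\in R$ is covered with probability at least $\frac12$. A net for the dual family is the required cover. □

### 4.2 Construction of the candidates

Let $w$ have dimension at most $D$ and $m$ rows. Put $k_1=k(D)$, and let $\mathcal I$ be the family of intersections of at most $k_1$ level sets. Throughout, the empty intersection is $V$.

On $t$ points, $\mathcal I$ cuts out at most $((t+1)^D+1)^{k_1}$ subsets, which is less than $2^t$ for large $t$. So its VC-dimension is at most some $D'$ depending only on $D$. Put $k_2=k(D')$.

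**Definition 7.** *Given $\mathcal L$, we define three families.*

1. *$\mathcal Y$ consists of the intersections of at most $k_2$ sets of the form $F+v$, with $F\in\mathcal L$ and $v\in V$.*
2. *$\mathcal Z$ consists of the sets obtained from a member of $\mathcal Y$ by deleting at most $k_1+2k_2$ elements.*
3. *$\mathcal K(\mathcal L)$ consists of the sets*
$$H\cup(Y_1\cap I_1)\cup\dots\cup(Y_t\cap I_t),$$
*where $H$ is a head of a member of $\mathcal Z$, $0\le t\le k_2$, $Y_i\in\mathcal Y$ and $I_i\in\mathcal I$.*

**Proposition 8.** *The families $\mathcal Z$ and $\mathcal K(\mathcal L)$ satisfy $(\ast)$.*

*Proof.* Let $(T,H,\rho)$ be as in $(\ast)$, and put $B=T\setminus H$. We may assume $B\ne\emptyset$. Fix sets $F_v$ satisfying (6). Call $S$ a *sample* if $\emptyset\ne S\subseteq B$ and $|S|\le k_2$. For a sample $S$, put

$$Y_S=\bigcap_{v\in S}(F_v+v)\in\mathcal Y,\qquad R_S=Y_S\setminus T.$$

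By (6), $T\subseteq Y_S$.

**Case 1.** *For some sample $S$, there is a set $O\subseteq R_S$ with $|O|\le k_1$ that meets every level set containing $S$.*

Put $Y=Y_S\setminus O$, so that $T\subseteq Y$. Fix a row $j$, and choose $v\in S$ minimizing $a_{jv}$. We claim that $a_j(O)\ge a_{jv}$. This is clear if $a_{jv}=0$. Otherwise, the level set $\{u\mid a_{ju}\ge a_{jv}\}$ contains $S$, and therefore meets $O$.

Since $Y_S\subseteq F_v+v$, the claim gives

$$a_j(Y)\le a_j(F_v)+a_{jv}-a_j(O)\le a_j(F_v).$$

As $\psi_j$ is non-decreasing, it follows that

$$\psi_j(a_j(Y))-\psi_j(a_j(T))\le\psi_j(a_j(F_v))-\psi_j(a_j(T-v)).$$

The expression on the right is non-negative for every $v\in S$, so we may replace it by its sum over $S$. Summing over the rows then yields

$$w(Y)-w(T)\le\sum_{v\in S}\big(w(F_v)-w(T-v)\big)<2k_2\rho.$$

By Proposition 5, fewer than $2k_2$ further deletions produce $Z'\supseteq T$ with $\rho(Z',T)<\rho$. This set belongs to $\mathcal Z$.

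**Case 2.** *Case 1 does not occur.*

We first find, for each sample $S$, a set $I_S\in\mathcal I$ such that

$$S\subseteq I_S\qquad\text{and}\qquad I_S\cap R_S=\emptyset.\tag{7}$$

If $R_S=\emptyset$, take $I_S=V$. Otherwise, consider the complements of the level sets containing $S$. They form a family of VC-dimension at most $D$. Since Case 1 fails, every subset of $R_S$ with at most $k_1$ elements lies in one of them. By Proposition 7, at most $k_1$ of them cover $R_S$. The intersection $I_S$ of the corresponding level sets satisfies (7).

The family of all the sets $I_S$ has VC-dimension at most $D'$, and every sample lies in one of its members. A second application of Proposition 7 gives samples $S_1,\dots,S_t$, with $t\le k_2$, such that $B\subseteq I_{S_1}\cup\dots\cup I_{S_t}$.

By (7), $Y_S\cap I_S=T\cap I_S$ for every sample $S$. Consequently

$$T=H\cup(Y_{S_1}\cap I_{S_1})\cup\dots\cup(Y_{S_t}\cap I_{S_t})\in\mathcal K(\mathcal L).\qquad\square$$

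*Remark 2.* Case 2 borrows an idea from the uniform honest definitions of Chernikov and Simon [3]. They use the $(p,q)$-theorem to assemble a set from boundedly many inner approximations.

### 4.3 LHS algorithm

**Algorithm 2** Level-Set Head Search (LHS)

**Input:** a cost function $w$ of dimension at most $D$, a budget $b$
**Output:** the maximal feasible sets

```
1: L ← ∅
2: while 𝒦(L) contains a missed set T do
3:     Output Ext(T) and add it to L
```

*Proof of Theorem 2.* Each iteration outputs a new maximal feasible set. By Propositions 4 and 8, the loop stops only when the list is complete. The families of Section 4.2 can be generated directly, and

$$|\mathcal I|\le(mn+1)^{k_1},\qquad|\mathcal Y|\le(n|\mathcal L|+1)^{k_2},\qquad|\mathcal Z|\le|\mathcal Y|\,(n+1)^{k_1+2k_2},$$

$$|\mathcal K(\mathcal L)|\le(n+1)\,|\mathcal Z|\,\big(|\mathcal Y||\mathcal I|+1\big)^{k_2}.$$

For fixed $D$, each iteration therefore takes time polynomial in the input size and $|\mathcal L|$.

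At termination, $\mathcal K(\mathcal L)$ contains all minimal infeasible sets, by the second part of Proposition 4. Each candidate is tested with at most $n+1$ evaluations of $w$. The pairwise assertion is Proposition 6. □

*Remark 3.* Without any bound on the dimension, the same method takes incremental quasi-polynomial time. Among any $h$ sets of measure at least $\frac12$, some point lies in at least half. A greedy net thus has at most $\log_2h+1$ points, and Proposition 7 holds with $\lfloor\log_2\max(n,|\mathcal H|)\rfloor+1$ in place of $k(D)$. Writing $\ell=\log(mn+2)$, we can take $k_1=O(\ell)$ and $k_2=O(\ell^2)$. This gives $(mn+|\mathcal L|+2)^{O(\ell^4)}$ candidates.

### 4.4 From completions to a near-shortest description

The description (4) has at most $N\tau$ boxes. We shorten it by merging prefixes that share a completion. For $F\subseteq V$, let $\Pi_F$ be the set of admissible prefixes $p$ with $F\in\mathcal M_p$. Call an interval $[p',p'']$ of prefixes *valid for $F$* if $p\cup F\in C$ for all $p\in[p',p'']$.

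**Algorithm 3** Box description of the prediction set

**Input:** a score (2), $\hat y$, $q$
**Output:** boxes whose union is $C$

```
1: List the admissible prefixes
2: for each admissible prefix p do compute M_p with LHS
3: for each F that belongs to some M_p do
4:     Cover Π_F greedily by intervals that are valid for F
5:     Output [p', p'' ∪ F] for each chosen interval [p', p'']
```

*For the score (1), HS can replace LHS at line 2.*

*Proof of Theorem 1.* If $N=0$, then $C$ is empty and nothing is output. Otherwise, every output box lies in $C$, because deleting labels of $V$ cannot increase the score. Every box in (4) lies in an output box. So the union is $C$.

Consider a description of $C$ by $\tau$ boxes. Let $\tau_F$ be the number of its boxes $[y^-,y^+]$ with $y^+\cap V=F$, so that $\sum_F\tau_F=\tau$. The corresponding intervals $[y^-\cap P,\,y^+\cap P]$ are valid for $F$, and by Proposition 2 they cover $\Pi_F$. On at most $N$ points, greedy set cover is within a factor $1+\ln N$ of the optimum [4]. Hence at most $(1+\ln N)\tau\le(1+l_0)\tau$ boxes are output.

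We turn to the running time. Line 1 can test all $2^{l_0}$ prefixes. If $P$ is unpenalized, then so is every prefix, and deleting a label from a prefix cannot lower its score. As in the prefix selection of [15], a pruned search from $P$ then suffices. Deleting labels in increasing order of index, it uses $O(l_0N+1)$ evaluations.

Line 2 takes time polynomial in the input size, $N$ and $\tau$, by Propositions 1 and 2 and Theorem 2. At line 4, all prefixes in a valid interval are admissible, so there are at most $N^2$ intervals to examine. An interval is valid exactly when it contains $2^{|p''\setminus p'|}$ admissible prefixes $p$ with $p\cup F\in C$, which is checked by counting. □

## 5 Lower Bounds

Throughout this section, $\varphi(x)=x$. We use the following theorem of Kobayashi, Kurita and Wasa [9]: under ETH, the minimal transversals of a hypergraph cannot be listed in time polynomial in the combined size of the input and the output.

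*Proof of Theorem 3.* Let $\mathcal G$ be a hypergraph on $[c]$. For the purpose of listing its minimal transversals, we may assume that its edges are non-empty and that none contains another.

The level sets of some matrix in the class shatter $c$ columns. Keep only these columns and identify them with $[c]$. Each edge of $\mathcal G$ is now a level set. The level sets of a single row are nested, so distinct edges come from distinct rows. Threshold these rows and delete the others. This shows that the incidence matrix of $\mathcal G$ belongs to the class.

Take this matrix, with $\psi_e(x)=(x-|e|+1)^+$, $\hat y\equiv\frac12$ and $q=c/2$. Then $l_0=0$, and $C$ consists of the sets containing no edge of $\mathcal G$. Its maximal members are the complements of the minimal transversals. By (4) and Proposition 2, there are exactly $\tau$ of them.

In any description of $C$ by boxes, they are the maximal sets among the upper ends $y^+$. An algorithm as in the statement would therefore contradict [9]. □

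The other two restrictions in Theorem 1 are also needed.

**Proposition 9.** *Unless P = NP, in each of the following cases no algorithm computes $C$ as a union of boxes in time polynomial in the input size and $\tau$.*

1. *The score has the form (1), $P$ is unpenalized, and $l_0$ is unrestricted.*
2. *The score has the form (2) with $l_0=0$ and two non-zero entries per row, but the $\psi_j$ are allowed to be concave.*

*Proof.* It is NP-complete to decide whether a bipartite graph has a complete bipartite subgraph with at least $t$ edges [17]. Let $P$ and $V$ be its two sides, both non-empty, and let $t\ge1$.

For $i\in P$ and $u\in V$, put $\omega_{iu}=1$ if $iu$ is an edge and $\omega_{iu}=t$ otherwise. Let $\mu_{iu}=\omega_{iu}/(t|V|)$, and let all other penalties be zero. Set $\hat y_u=\frac12$ for $u\in V$, and $\hat y_i=\frac12(1+\sum_u\mu_{iu})\in(\frac12,1]$ for $i\in P$. Then

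$$s(y)=s(\emptyset)-\sum_{i\in P,\ u\in V}\mu_{iu}\,y_i(1-y_u).$$

With $q=s(\emptyset)-1/|V|$, we have $y\in C$ exactly when the pairs in $(y\cap P)\times(V\setminus y)$ have total $\omega$-weight at least $t$.

Let $C_0\subseteq C$ be the union, over the non-edges $iu$, of the boxes $\{y\mid y_i=1,\ y_u=0\}$. The required subgraph exists if and only if $C\ne C_0$. If it does not exist, then $\tau\le c^2$.

Run the supposed algorithm for the time allowed when $\tau\le c^2$. If it does not stop, the subgraph exists. If it stops, check whether all its boxes lie in $C_0$. This is easy, since $[y^-,y^+]\subseteq C_0$ if and only if $(y^-\cap P)\cup(y^+\cap V)\in C_0$. The first case follows.

For the second case, substitute $x_i=1-y_i$ on $P$ and $x_u=y_u$ on $V$. This maps boxes to boxes, and $y_i(1-y_u)=1-\min(1,x_i+x_u)$. The image of $C$ is thus a prediction set for $\hat y\equiv\frac12$ and the concave penalties $\mu_{iu}\min(1,x_i+x_u)$. □

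Finally, boxes cannot be replaced by decision diagrams.

**Proposition 10.** *Unless P = NP, no algorithm computes an ordered binary decision diagram for $C$ in time polynomial in the input size and the size of the smallest such diagram. This holds even for the score (1) with $l_0=0$.*

*Proof.* Given a graph on $[c]$ and an integer $k\ge2$, put a penalty $1/k^2$ on each edge. Take $\hat y=0$ and $q=k+\big(\binom k2-1\big)/k^2$. Then $C$ consists of all sets of size at most $k$, except the $k$-cliques.

If there is no $k$-clique, $C$ has a diagram with $O(c^2)$ nodes. Run the supposed algorithm for the corresponding time. If it does not stop, there is a $k$-clique. If it stops, compute $|C|$ from the diagram by dynamic programming and compare it with $\sum_{i\le k}\binom ci$. □

## 6 Conclusion

For convex label interactions of bounded VC-dimension, the exact prediction set can be described by at most $1+l_0$ times the optimal number of boxes. The time required is polynomial in that optimal number, the input size and $2^{l_0}$. Under ETH, bounded VC-dimension is exactly the boundary for this guarantee among closed classes of matrices. The underlying enumeration theorem extends the tractability of bounded VC-dimension from forbidden sets to convex penalties that share a budget.

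These are complexity results, and we report no experiments. The exponent of LHS grows rapidly with $D$, and the $O(n^8)$ delay of HS has not been optimized. The gain over explicit listing also depends on the instance, since $\tau$ can be close to $|C|$. Two questions remain open here: how far the exponents can be lowered, and whether HS can be made to run in polynomial space.
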